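\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Counting Proof of the Secrecy Bounds\\ for Clustered Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the two upper bounds of Choi, Sohn, Yoon and Moon on the secrecy capacity of a clustered distributed storage system in which all surviving nodes help in each repair. Both the node-restricted bound and the cluster-restricted bound follow from one counting step: fix what the eavesdropper sees, and count the possible contents of $k$ repaired nodes. The proofs use no flow graph, no entropy and no optimization. One branch of the printed cluster-restricted formula has a misprint that makes it false, and we prove the corrected formula. Two accompanying claims also receive short proofs. The node-restricted bound is attained in the bandwidth-limited regime, for integer bandwidth and a large enough field. The corrected cluster-restricted bound is the smallest min-cut value when the intra-cluster bandwidth per helper is at least the cross-cluster one.
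\end{abstract}

\section{Introduction}

A distributed storage system (DSS) spreads a file over $n$ nodes so that any $k$ of them can recover it, and rebuilds failed nodes from the survivors \cite{Dimakis}. The repair traffic can reveal the file to an eavesdropper. The authors of \cite{Pawar} bounded the secrecy capacity against an eavesdropper who reads $l$ nodes, using the entropy chain rule along a sequence of $k$ repairs.

In data centers the nodes are grouped into clusters. Two eavesdroppers suited to this setting were introduced in \cite{Choi}. The node-restricted eavesdropper reads the repair traffic that enters or leaves $L_c$ clusters. The cluster-restricted eavesdropper reads $l$ nodes lying in at most $L_c$ clusters. An upper bound is given there for each, with $n-1$ helpers per repair. The first is proved by the chain rule on an information flow graph, in two cases. For the second, \cite{Choi} sketches three successive optimizations, over the failure order, the compromised nodes and the contacted nodes, and omits the details. Without an eavesdropper, the optimizations over order and contacted nodes are carried out in \cite{Sohn} and \cite{Wang}.

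The main contribution of this paper is to derive both bounds from one elementary count (Lemma~\ref{lem:count}). Each bound is then read off from a single repair order. The original proof of the first bound is already short, and our gain there is to dispense with the graph, the entropies and the second case. For the second bound, all three optimizations become unnecessary. We prove that bound with one coefficient corrected, and Section~\ref{sec:disc} shows that the correction is needed.

The omitted optimizations would also show that no other cut gives a better bound. We prove this separately by one comparison of ranks (Proposition~\ref{prop:cut}), assuming as in \cite{Choi} that $\beta_I\ge\beta_c$. We also verify that the first bound is attained for every $k$ when the storage is large enough, the bandwidth is an integer and the field is large enough (Proposition~\ref{prop:code}). The general verification in \cite{Choi} takes $k=n-1$. These two propositions are not used in the proofs of the bounds.

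Several ingredients are borrowed. The use of $k$ consecutive repairs is due to \cite{Dimakis}, and Lemma~\ref{lem:count} is a counting form of the argument in \cite{Pawar}, applied to an arbitrary set of observed messages. The two repair orders are those of \cite{Choi}, the second of which extends the order in \cite{Sohn}. What we call rank is the relative location of \cite{Wang}, and comparisons of partial sums already appear in \cite{Sohn}. Our code combines secret sharing \cite{Shamir,McEliece} with repair by transfer \cite{RSKR}, as in \cite{Pawar,Choi}, and its intra-cluster version appears in \cite{SohnCodes}. The later article \cite{ChoiJ}, whose text we have not consulted, to our knowledge treats the node-restricted model and gives codes for it. We therefore claim no novelty for Proposition~\ref{prop:code}.

Section~\ref{sec:back} fixes the model and proves the counting lemma. Sections~\ref{sec:node} and~\ref{sec:cluster} treat the two eavesdroppers, and Section~\ref{sec:concl} concludes.

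\section{Backgrounds}\label{sec:back}

\subsection{Distributed Storage Systems}

Sizes are measured in symbols from an alphabet with $Q\ge2$ letters, so an object of size $s$ takes at most $Q^s$ values. The file $\mathcal F$ is uniform on $Q^{\mathcal M}$ values, and the source may encode it randomly.

A clustered DSS $\mathcal D(n,k)$, with $k<n$, has $n$ \emph{positions} divided into $L$ clusters of $n_I=n/L$ positions. Each position holds one node of storage size $\alpha$. The nodes filled by the source are called \emph{original}. A failed node is replaced by a \emph{newcomer} in the same position. Each of the other $n-1$ nodes sends the newcomer a function of its stored content, and the newcomer stores a function of these messages, not necessarily the lost content. A message has size $\beta_I$ within a cluster and $\beta_c$ across clusters. We put
\[
\gamma_I=(n_I-1)\beta_I,\qquad \gamma_c=(n-n_I)\beta_c .
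\]
Repair is \emph{symmetric} if $\beta_I=\beta_c=\beta$, and then $\gamma=(n-1)\beta$. After any sequence of repairs, any $k$ active nodes must determine $\mathcal F$. Throughout,
\[
k=qn_I+r,\qquad 0\le r<n_I .
\]

Consider a list of $k$ distinct positions. The $t$th entry has \emph{rank} $i_t$ if it is the $i_t$th entry from its own cluster. Exactly $n-t$ positions are missing from the first $t$ entries, and $n_I-i_t$ of them lie in the cluster of the $t$th entry. Their messages to that entry have total size $w(t,i_t)$, where
\begin{equation}\label{eq:w}
w(t,i)=(n_I-i)\beta_I+(n-t-n_I+i)\beta_c .
\end{equation}
If the listed positions fail and are repaired in order, starting from the initial state, these are the messages that the $t$th newcomer receives from original nodes.

\subsection{Information Flow Graph}

This notion, from \cite{Dimakis}, is needed only in Proposition~\ref{prop:cut}. Given a finite history of repairs, represent each node by an input vertex and an output vertex, joined by a storage edge of capacity $\alpha$. Each repair message is an edge of capacity $\beta_I$ or $\beta_c$ from the helper's output to the newcomer's input. Edges of infinite capacity run from the source to the original nodes, and from $k$ simultaneously active nodes to a data collector. A \emph{cut} is a set of edges meeting every path from the source to the collector. Its value is its total capacity.

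\subsection{Eavesdropper Model and Secrecy Capacity}

A code is \emph{secure} if, for every history of repairs and every permitted eavesdropper, her observations are independent of $\mathcal F$. The secrecy capacity $C_s$ is the supremum of $\mathcal M$ over secure codes.

\begin{lemma}\label{lem:count}
(Counting bound) In a secure code, repair $k$ distinct positions in order, starting from the initial state, and fix a permitted eavesdropper. Let $\omega_t$ be the total size of the messages from original nodes to the $t$th newcomer that she does not read. Then
\[
\mathcal M\le\sum_{t=1}^k\min\{\omega_t,\alpha\}.
\]
\end{lemma}

\begin{proof}
Let $Z$ consist of the messages from original nodes that she does read, and fix one possible value of $Z$. By secrecy, all $Q^{\mathcal M}$ files remain possible.

Now choose the contents $W_1,\dots,W_k$ of the newcomers in turn. Once $W_1,\dots,W_{t-1}$ are chosen, everything sent to newcomer $t$ is fixed except for $\omega_t$ symbols. Since $W_t$ has size $\alpha$, it has at most $Q^{\min\{\omega_t,\alpha\}}$ possible values. The $k$ contents determine the file, so $Q^{\mathcal M}\le\prod_t Q^{\min\{\omega_t,\alpha\}}$.
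\end{proof}

The lemma does not depend on our modeling conventions. If nodes use private randomness during repair, append that of the newcomers to $Z$. It is independent of $(\mathcal F,Z)$, because $Z$ comes from original nodes only, so the proof is unchanged. If sizes are instead measured by entropy, the same steps give the chain-rule form used in \cite{Pawar,Choi}:
\begin{align*}
H(\mathcal F)=H(\mathcal F\mid Z)&\le\sum_t H(W_t\mid Z,W_1,\dots,W_{t-1})\\
&\le\sum_t\min\{\omega_t,\alpha\}.
\end{align*}

\section{Node-Restricted Eavesdropper Model}\label{sec:node}

Here repair is symmetric. The eavesdropper chooses $L_c$ clusters. She reads every repair message that passes between two different clusters, at least one of which she has chosen. The following is Theorem~1 of \cite{Choi}.

\begin{theorem}\label{thm:node}
(Node-restricted eavesdropper: upper bound with $n-1$ helpers) Let $L_c\le L$, and put
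\[
A(s)=\sum_{i=1}^{s}\min\{(n_I-i)\beta,\alpha\}.
\]
If $n_IL_c<k$, then
\begin{equation}\label{eq:node1}
C_s(\alpha,\gamma)\le L_cA(n_I)+\!\!\sum_{t=n_IL_c+1}^{k}\!\!\min\{(n-t)\beta,\alpha\}.
\end{equation}
Otherwise,
\begin{equation}\label{eq:node2}
C_s(\alpha,\gamma)\le qA(n_I)+A(r).
\end{equation}
\end{theorem}

\begin{proof}
Number the positions cluster by cluster, compromise the first $L_c$ clusters, and repair positions $1,\dots,k$. The ranks $i_t$ run cyclically through $1,\dots,n_I$. For $t\le n_IL_c$ the only unread messages come from the newcomer's own cluster, so $\omega_t=(n_I-i_t)\beta$. For every other $t$ we have $\omega_t\le(n-t)\beta$. Lemma~\ref{lem:count} gives both bounds.
\end{proof}

We turn to achievability. The next fact serves both Proposition~\ref{prop:code} and Proposition~\ref{prop:cut}.

\begin{lemma}\label{lem:rank}
(Entries of small rank) Let $1\le p\le n_I$. Every list of $k$ distinct positions has at least
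\[
G(p)=qp+\min\{p,r\}
\]
entries of rank at most $p$. Equality holds if the list consists of $q$ whole clusters and $r$ positions of another cluster.
\end{lemma}

\begin{proof}
If more than $q$ clusters have at least $p$ entries, they supply $(q+1)p\ge G(p)$ entries of rank at most $p$. Otherwise at most $q(n_I-p)$ entries have rank above $p$, which leaves at least $qp+r\ge G(p)$. The equality case is immediate.
\end{proof}

\begin{proposition}\label{prop:code}
(Bandwidth-limited regime) Let $\beta$ be a positive integer, let $\alpha\ge(n-1)\beta$, and let $Q\ge\beta\binom n2$ be a prime power. Then the bound of Theorem~\ref{thm:node} is attained for all $k<n$ and $L_c\le L$.
\end{proposition}

\begin{proof}
Let $P$ be a set of pairs of positions. Suppose that any $k$ positions meet at least $b$ pairs of $P$. Suppose also that, for any choice of compromised clusters, the eavesdropper reads the traffic of at most $e\le b$ pairs of $P$.

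Form a polynomial over $\mathbb F_Q$ of degree less than $b\beta$. Its lowest $e\beta$ coefficients are independent and uniform, and its other $(b-e)\beta$ coefficients are the file. Assign $\beta$ evaluation points to each pair in $P$, all points being distinct, and store the values at both members of the pair. To repair a node, each partner sends the values it shares with that node.

By interpolation, any $k$ nodes recover the polynomial. Also by interpolation, the random coefficients make any $e\beta$ values uniform, whatever the file is. So the code securely stores $(b-e)\beta$ symbols.

If $n_IL_c<k$, let $P$ contain all pairs. Number the positions as in the proof of Theorem~\ref{thm:node}. Counting each pair at its smaller member gives
\[
b=\sum_{t=1}^k(n-t),\qquad e=\sum_{t=1}^{n_IL_c}\big[(n-t)-(n_I-i_t)\big].
\]
By symmetry these counts hold for any $k$ positions and any $L_c$ clusters. Then $(b-e)\beta$ is the right side of \eqref{eq:node1}.

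If $n_IL_c\ge k$, let $P$ contain the pairs within clusters, so $e=0$. A list of $k$ positions meets
\[
\sum_{t=1}^k(n_I-i_t)=\sum_{p=1}^{n_I-1}\#\{t:i_t\le p\}
\]
of these pairs. By Lemma~\ref{lem:rank}, this number is smallest for the list used in Theorem~\ref{thm:node}. Taking that minimum as $b$ makes $b\beta$ the right side of \eqref{eq:node2}.
\end{proof}

\section{Cluster-Restricted Eavesdropper Model}\label{sec:cluster}

Now the eavesdropper chooses up to $l$ nodes, original or not, lying in at most $L_c$ clusters. She reads their contents and their downloads. As in \cite{Choi}, we take $1\le L_c\le L$ and $l\le\min\{k,n_IL_c\}$.

\subsection{Symmetric Repair Model}

Repair any list whose first $l$ entries lie in at most $L_c$ clusters, and let her read the first $l$ newcomers. Then $\omega_t=0$ for $t\le l$, and $\omega_t\le(n-t)\beta$ afterwards. Lemma~\ref{lem:count} gives the bound of \cite{Pawar,Choi}:
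\[
C_s(\alpha,\gamma)\le\sum_{t=l+1}^k\min\{(n-t)\beta,\alpha\}.
\]

\subsection{Asymmetric Repair Model}

For $1\le i\le n_I$, let $g(i)=q+1$ if $i\le r$ and $g(i)=q$ otherwise. Define
\begin{align}
f(i)&=\min\Big\{g(i),\,L_c,\,l-\sum_{m<i}f(m)\Big\},\label{eq:f}\\
t(i,j)&=l+\sum_{m<i}\big(g(m)-f(m)\big)+j-f(i).\nonumber
\end{align}
Thus $f$ places $l$ items, row by row, into rows of lengths $\min\{g(i),L_c\}$. Either $L_c\le g(i)$ for all $i$, or $L_c\ge g(i)$ for all $i$. Hence the first $p$ rows have total length $\min\{G(p),pL_c\}$, and
\begin{equation}\label{eq:F}
\sum_{i\le p}f(i)=\min\{G(p),\,pL_c,\,l\}.
\end{equation}
In particular $f$ sums to $l$. The row lengths are non-increasing, so $f$ is non-increasing too.

\begin{theorem}\label{thm:cluster}
(Cluster-restricted eavesdropper: upper bound with $n-1$ helpers) With $f$ given by \eqref{eq:f}, the secrecy capacity $C_s(\alpha,\gamma_I,\gamma_c)$ is at most
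\begin{equation}\label{eq:cluster}
C_s^U=\sum_{i=1}^{n_I}\ \sum_{j=f(i)+1}^{g(i)}\min\{w(t(i,j),i),\,\alpha\}.
\end{equation}
\end{theorem}

This is Theorem~2 of \cite{Choi} with its misprint corrected. In the notation used there, $w(t(i,j),i)=x(i)\gamma_I+y^*(i,j)\gamma_c$, where
\[
x(i)=\frac{n_I-i}{n_I-1},\qquad y^*(i,j)=1-\frac{t(i,j)-i}{n-n_I}.
\]
The two descriptions of $f$ are compared in Section~\ref{sec:disc}.

\begin{proof}
Write $(i,j)$ for the $i$th position of cluster $j$, and take the $k$ positions with $j\le g(i)$. Repair first the $l$ positions with $j\le f(i)$ and then the rest, each group row by row, as in Table~\ref{tab:order}. The first $l$ newcomers lie in the first $L_c$ clusters, so we may let the eavesdropper read them. Then $\omega_t=0$ for $t\le l$.

A position $(i,j)$ of the second group is repaired at time $t(i,j)$. Since $g$ and $f$ are non-increasing, the positions of its cluster repaired before it are exactly $(1,j),\dots,(i-1,j)$. So its rank is $i$, and $\omega_{t(i,j)}\le w(t(i,j),i)$. Lemma~\ref{lem:count} gives \eqref{eq:cluster}.
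\end{proof}

\begin{table}[t]
\centering
\caption{Repair times for $n=20$, $k=15$, $L=5$, $l=5$, $L_c=2$. Columns are clusters, and bold newcomers are read.}
\label{tab:order}
\begin{tabular}{c|ccccc|cc}
$i\backslash j$&1&2&3&4&5&$f(i)$&$g(i)$\\\hline
1&\textbf{1}&\textbf{2}&6&7&--&2&4\\
2&\textbf{3}&\textbf{4}&8&9&--&2&4\\
3&\textbf{5}&10&11&12&--&1&4\\
4&13&14&15&--&--&0&3
\end{tabular}
\end{table}

Theorem~\ref{thm:cluster} is now proved. We add the further assertion of the sketch in \cite{Choi}, that no other flow graph has a smaller cut.

\begin{proposition}\label{prop:cut}
(Smallest min-cut) Let $\beta_I\ge\beta_c$. From any information flow graph, delete at most $l$ storage nodes lying in at most $L_c$ clusters. Then every cut has value at least $C_s^U$. Equality holds for some graph, deletion and cut.
\end{proposition}

\begin{proof}
Fix a cut of finite value. We first extract a list from it, adapting the argument of \cite{Dimakis}. Call a node \emph{blocked} if it is deleted, or if its output cannot be reached from the source once the cut is removed. The collector's $k$ nodes are blocked. From each position that ever holds a blocked node, take the earliest one. List the first $k$ of these in order of creation, breaking ties among original nodes arbitrarily.

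Suppose the $t$th entry is not deleted. If its input is reachable, its storage edge is in the cut. Otherwise it is a newcomer. Each of its blocked helpers is older than it, and so occupies one of the first $t-1$ listed positions. The edges from its other $n-t$ helpers are therefore in the cut. In either case the entry contributes at least $\min\{w(t,i_t),\alpha\}$, and different entries contribute different edges.

Next we compare ranks. In the list of Theorem~\ref{thm:cluster}, the unread entries occur at times $l+1,\dots,k$, with ranks $i^*_1\le\dots\le i^*_{k-l}$. By \eqref{eq:F}, the number of them with rank at most $p$ is
\[
\max\big\{0,\ G(p)-\min\{pL_c,l\}\big\}.
\]
Our list has at least this many undeleted entries of rank at most $p$: Lemma~\ref{lem:rank} provides $G(p)$ entries, of which at most $\min\{pL_c,l\}$ are deleted. So we can keep $k-l$ undeleted entries whose $s$th smallest rank is at most $i_s^*$ for every $s$.

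Suppose that exactly $u$ kept entries have $w(t,i_t)<\alpha$. Their times sum to at most $(k-u+1)+\dots+k$. Their ranks sum to at most the sum of the last $u$ values $i^*_s$. Since
\[
w(t,i)=(n-t)\beta_c+(n_I-i)(\beta_I-\beta_c)
\]
is affine and non-increasing in each argument, the value of the cut is at least
\begin{multline*}
(k-l-u)\alpha+\sum_{s=k-l-u+1}^{k-l}w(l+s,i_s^*)\\
\ge\sum_{s=1}^{k-l}\min\{w(l+s,i_s^*),\alpha\}=C_s^U .
\end{multline*}

For equality, use the repairs of Theorem~\ref{thm:cluster}, connect the collector to the $k$ newcomers, and delete the first $l$ of them. At each remaining newcomer, cut either its storage edge or all its edges from original nodes, whichever costs less. Every path to the collector is cut at the first newcomer it visits, and the value is $C_s^U$.
\end{proof}

\subsection{Discussions on Cluster-Restricted Eavesdropper}\label{sec:disc}

In \cite{Choi} the function $f$ is given by three formulas $f_1,f_2,f_3$. They arise from \eqref{eq:f} by counting the full rows and the remainder in the next row.
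\begin{itemize}
\item If $L_c\le q$, there are $\lfloor l/L_c\rfloor$ full rows of length $L_c$, with remainder $l-L_c\lfloor l/L_c\rfloor$. This is $f_1$.
\item If $L_c>q$ and $l\le r(q+1)$, there are $a=\lfloor l/(q+1)\rfloor$ full rows of length $q+1$, with remainder $l-(q+1)a$. This is $f_2$, except that the remainder is printed as $l-qa$.
\item Otherwise put $l'=l-r(q+1)$. There are $r+\lfloor l'/q\rfloor$ full rows, of lengths $g(i)$, with remainder $l'-q\lfloor l'/q\rfloor$. This is $f_3$.
\end{itemize}
So Theorem~\ref{thm:cluster} is exactly the printed statement unless $L_c>q$ and $q+1\le l\le r(q+1)$. In that range the printed $f_2$ sums to $l+a$, although the construction described in \cite{Choi} compromises $l$ nodes.

Read literally, the printed bound is false. Take $n=4$, $k=3$, $L=L_c=l=2$, $\beta_I=\beta_c=1$ and $\alpha=3$. The printed formula gives $f_2=g=(2,1)$, and hence the bound $0$. But one symbol can be stored securely, as shown in \cite{Pawar}. Indeed, write it as the sum of six symbols that are otherwise uniformly random, one for each pair of positions, and repair by transfer. Any three nodes hold all six symbols, while any two nodes see at most five. Formula \eqref{eq:f} gives $f=(2,0)$ and the correct value $C_s^U=1$.

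For $l=0$, Proposition~\ref{prop:cut} gives the min-cut formula in Theorem~1 of \cite{Sohn}, with no separate treatment of node selection and ordering.

\section{Conclusion}\label{sec:concl}

With $n-1$ helpers per repair, both secrecy bounds of \cite{Choi}, the second in corrected form, follow from counting the contents of $k$ newcomers after fixing the observed messages. One further count of ranks gives the achievability and min-cut statements under the hypotheses of Propositions~\ref{prop:code} and~\ref{prop:cut}. The latter concerns cuts only, and we do not claim that the cluster-restricted bound is always attained by a secure code.

\end{document}
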